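\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complexity of computing a nonlinearity interval\\ in semidefinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the objective of a semidefinite optimization problem moves along a line, the parameter range splits into invariancy intervals, nonlinearity intervals, and transition points. An invariancy interval can be found by solving two auxiliary semidefinite problems. We prove that finding a nonlinearity interval is NP-hard. This holds already for the MaxCut relaxation with one varying edge weight, starting from a unique strictly complementary solution of rank two, and even if an exponentially large relative error is allowed. We also determine the order of the running time. For matrices of order $n$ and $m$ constraints, all transition points can be computed in time $\min\{2^{O(n^2)},n^{O(m)}\}$ times a polynomial in the input size, without any nondegeneracy assumption. Under the Exponential Time Hypothesis, the exponent $n^2$ cannot be lowered to $n^{2-\gamma}$, nor $m$ to $o(m)$, even if only the next transition point is wanted. Unconditionally, an auxiliary semidefinite problem for that point, with constraints affine in the right hand side, must have superpolynomial size. In contrast, testing whether a given point is a transition point reduces to semidefinite feasibility.
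\end{abstract}

\noindent\textbf{AMS classification:} 90C22, 90C31, 90C60, 68Q17

\section{Introduction}\label{sec:intro}
The subject of this paper is the cost of post-optimal analysis in semidefinite optimization (SDO). The setting is the primal-dual pair
\begin{align*}
&(\mathrm{P}_\epsilon)\qquad \min\big\{\ip{C+\epsilon\bar C}{X}\mid \ip{A^i}{X}=b_i,\ i=1,\ldots,m,\ X\succeq0\big\},\\
&(\mathrm{D}_\epsilon)\qquad \max\Big\{b^Ty\mid \sum_{i=1}^m y_iA^i+S=C+\epsilon\bar C,\ S\succeq0\Big\},
\end{align*}
with symmetric $n\times n$ matrices and a real parameter $\epsilon$. The data are rational, and $L$ is their total binary length. As in~\cite{MT20}, two conditions are imposed.
\begin{assumption}\label{ass1}
There is no nontrivial linear relation among $A^1,\ldots,A^m$.
\end{assumption}
\begin{assumption}\label{ass2}
Both $(\mathrm P_0)$ and $(\mathrm D_0)$ have strictly feasible solutions.
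\end{assumption}

Write $v(\epsilon)$ for the optimal value, and let $\cE:=\{\epsilon\mid v(\epsilon)>-\infty\}$. For $\epsilon\in\interior(\cE)$ both problems are strictly feasible~\cite[Lemma 3.1]{GS99}, so their optimal sets are nonempty and compact. An optimal solution $(X^*,y^*,S^*)$ in the relative interior of these sets is called maximally complementary, and it has the largest possible ranks. The column spaces $\cB(\epsilon):=\cR(X^*)$ and $\cN(\epsilon):=\cR(S^*)$, together with the orthogonal complement of their sum, form the \emph{optimal partition} $\pi(\epsilon)$.

\begin{definition}[\cite{MT20}]
A point of $\interior(\cE)$ is a \emph{transition point} if the pair $\big(\dim\cB(\epsilon),\dim\cN(\epsilon)\big)$ is constant on none of its neighborhoods.
\end{definition}

There are finitely many transition points, and they cut $\interior(\cE)$ into open intervals of two kinds~\cite[Section 3]{HMTT22}. On an \emph{invariancy interval}, both $\pi(\epsilon)$ and the primal optimal set are constant. On a \emph{nonlinearity interval}, the subspaces keep their dimensions, but $\pi(\epsilon)$ changes with $\epsilon$. The basic post-optimal question is how far $\epsilon$ can move before the ranks change. Its decision version is the following.

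\begin{definition}[\textsc{Ranging}]
Given data satisfying Assumptions~\ref{ass1} and~\ref{ass2} such that $0$ lies in a nonlinearity interval $(\alpha,\beta)$, decide whether $\beta\le1$.
\end{definition}

\subsection{Related works}
In linear and convex quadratic optimization, the next transition point is the value of an auxiliary linear problem, so it is computable in polynomial time~\cite{AM92,BJRT96}. This is so even though the whole solution path may have exponentially many pieces~\cite{Mu80,GJM12}, and even though long pivoting paths can encode NP-hard problems~\cite{DS19}. For SDO, Goldfarb and Scheinberg~\cite{GS99} showed that the endpoints of an invariancy interval are the values of two auxiliary SDO problems.

Nonlinearity intervals were introduced by Mohammad-Nezhad and Terlaky~\cite{MT20}, who left their computation open. The closest work to ours is by Hauenstein, Mohammad-Nezhad, Tang, and Terlaky~\cite{HMTT22}. They compute these intervals by numerical algebraic geometry, assuming that the Jacobian of the optimality conditions is nonsingular at the starting point. Bellon et al.~\cite{BHKM} classified the local behavior of solution trajectories, and Cifuentes et al.~\cite{CAPT} gave conditions under which a relaxation stays exact near a given parameter. We know of no earlier hardness result for \textsc{Ranging}.

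For a single SDO problem, Porkolab and Khachiyan~\cite{PK97} used quantifier elimination to decide feasibility in polynomial time when $n$ or $m$ is fixed. Deciding whether the MaxCut relaxation has an optimal solution of rank one is NP-hard, see~\cite{Bh26} and its references. That problem asks for the \emph{lowest} rank in a large optimal face. The optimal partition concerns the \emph{highest} rank, which at any one parameter value is a convex question.

\subsection{Contributions}
We show that a nonlinearity interval, unlike an invariancy interval, is intractable, and we locate the cost of computing it. The reason is that the optimal solution can simulate an exhaustive search while its ranks remain constant. Our results are the following.
\begin{itemize}
\item \textsc{Ranging} is NP-hard for the MaxCut relaxation with one varying edge weight, even under the nonsingularity condition of~\cite{HMTT22}. So is approximating $\beta$ within $2^{L^\gamma}$, for any fixed $\gamma<1$ (Theorem~\ref{thm:main}).
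\item All transition points of any instance can be computed in time $\min\{2^{O(n^2)},n^{O(m)}\}L^{O(1)}$ (Theorem~\ref{thm:alg}). Under the Exponential Time Hypothesis, both exponents are essentially optimal already for \textsc{Ranging} (Theorems~\ref{thm:order} and~\ref{thm:constraints}).
\item Without any complexity assumption, the auxiliary problems of~\cite{GS99} have no polynomial size counterpart for nonlinearity intervals whose constraints are affine in $b$ (Theorem~\ref{thm:aux}).
\item Whether a given point is a transition point can be decided by polynomially many semidefinite feasibility tests (Theorem~\ref{thm:local}).
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:maxcut} proves NP-hardness on the elliptope, and Section~\ref{sec:lower} proves the quantitative lower bounds. The algorithms are in Section~\ref{sec:alg}, and Section~\ref{sec:conclusion} lists what remains open.

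\medskip\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $\cR(\cdot)$ is the column space, and $(\cdot\,;\cdot)$ stacks blocks vertically. For $h\ne0$ we put $\omega(h):=h/\|h\|$. We use the elementary bound
\begin{equation}\label{eq:lip}
\|\omega(h')-\omega(h)\|\le 2\|h'-h\|/\|h\|.
\end{equation}

\section{Preliminaries}\label{sec:prelim}
\subsection{Regular points and the central path}\label{sec:regular}
On $\interior(\cE)$, a feasible $(X,y,S)$ is optimal exactly when $SX=0$. We call $\epsilon$ \emph{regular} if the primal-dual optimal solution is unique and strictly complementary, the latter meaning $\rank X+\rank S=n$. This is equivalent to nonsingularity of the Jacobian of the optimality conditions, and a regular point is never a transition point~\cite[Sections 2.1 and 3.2]{MT20}.

For $\epsilon\in\interior(\cE)$ and $\mu>0$, exactly one feasible solution $(X^\mu,y^\mu,S^\mu)$ satisfies $X^\mu S^\mu=\mu I$. It is continuous and bounded for $\mu\in(0,1]$, and its accumulation points as $\mu\downarrow0$ are maximally complementary~\cite[Chapter 3]{Kl02}.

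\subsection{Satisfiability}
Throughout, $\Psi$ is a 3SAT formula with $\nu$ variables and $r$ clauses, each on three distinct variables. We may assume that neither the all-true nor the all-false assignment satisfies $\Psi$. By the sparsification lemma~\cite{IPZ01}, the Exponential Time Hypothesis (ETH) says that, for some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0(\nu+r)})$.

\section{Hardness of computing a nonlinearity interval}\label{sec:maxcut}
In this section $(\mathrm P_\epsilon)$ is the MaxCut relaxation
\begin{equation}\label{eq:maxcut}
\min\big\{\ip{C+\epsilon\bar C}{X}\mid X_{ii}=1,\ i=1,\ldots,n,\ X\succeq0\big\}.
\end{equation}
Its feasible set, the elliptope, consists of the Gram matrices of $n$ unit vectors. Both assumptions hold and $\cE=\mathbb R$. The following example shows how a change of rank will be forced.

\begin{example}\label{ex:flip}
Fix orthonormal vectors $e_1,e_2$, and let unit vectors $p,q$ minimize
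\begin{equation}\label{eq:flip}
\ip pq-\ip p{e_1+te_2}-\ip q{e_1-te_2}=\tfrac12\|p+q-e_1\|^2-t\ip{p-q}{e_2}-\tfrac32 .
\end{equation}
At $t=0$ the minimizers are the pairs with $p+q=e_1$, which can rotate about $e_1$. A small $t\neq0$ pulls $p-q$ towards $\mathrm{sign}(t)e_2$. When $t$ changes sign, $p$ and $q$ must trade places, and they can do so only by leaving the plane of $e_1$ and $e_2$.
\end{example}

We construct a function $s(\epsilon)$ that changes sign exactly when $\Psi$ is satisfiable, and then a graph whose optimal vectors compute it.

\subsection{Sigmoid networks and planar vectors}
Let $\sigma(x):=x/\sqrt{1+x^2}$. A \emph{network} with $N$ gates is a recursion $s_0=\epsilon$, $s_j=\sigma(a_j)$ for $j=1,\ldots,N$, where $a_j=\alpha_j+\sum_{i<j}\alpha_{ji}s_i$ has rational coefficients. Its output is $s(\epsilon):=s_N\in(-1,1)$.

\begin{lemma}\label{lem:network}
Given $\Psi$ and an integer $\kappa\ge1$ in unary, one can construct in polynomial time a network with $3\nu+r+1$ gates and $s(0)\ge\frac12$ such that:
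\begin{itemize}
\item if $\Psi$ is unsatisfiable, then $s(\epsilon)\ge\frac12$ for all $\epsilon$;
\item if $\Psi$ is satisfiable, then $s(\epsilon_1)\le-\frac12$ for some $\epsilon_1\in(0,2^{-\kappa})$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\eta:=1/(12r2^\nu)$ and $H(x):=(1+\sigma(x/\eta))/2\in(0,1)$. Since $\sigma(x)\ge1-1/(2x^2)$ for $x>0$, we have $H(x)\ge1-\eta$ for $x\ge\frac14$ and $H(x)\le\eta$ for $x\le-\frac14$. With $t:=2^{\kappa+\nu}\epsilon$, define
\[
x_i:=H\Big(t+\tfrac12-2^{\nu-i}-\sum_{j<i}2^{\nu-j}x_j\Big),\qquad i=1,\ldots,\nu .
\]
Give the $i$th positive literal the value $H(2x_i-\frac32)$ and its negation the value $H(\frac12-2x_i)$. Give a clause the value $H(\ell-\frac12)$, where $\ell$ is the sum of the values of its literals. If $\Sigma$ is the sum of the clause values, the output is $s:=\sigma\big((r-\frac12-\Sigma)/\eta\big)$.

For any $\epsilon$, declare variable $i$ true when $x_i>\frac12$. Every false literal then has value at most $\eta$, and so does every violated clause. If some clause is violated, then $\Sigma\le r-1+\eta$ and $s\ge\frac12$. This proves the first claim.

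Now let $t$ be an integer in $[0,2^\nu)$. By induction, $x_i$ is within $\eta$ of the $i$th of the $\nu$ binary digits of $t$: with exact earlier digits the argument of $H$ has the correct sign and modulus at least $\frac12$, and the error in it is at most $2^\nu\eta\le\frac14$. For $t=0$ we obtain the all-false assignment, so $s(0)\ge\frac12$. If the digits of $t$ satisfy $\Psi$, then every true literal, and hence every clause, has value at least $1-\eta$. Thus $\Sigma\ge r-\frac14$ and $s\le-\frac12$.
\end{proof}

Normalizing planar vectors evaluates $\sigma$, because
\begin{equation}\label{eq:sigma}
\tfrac12\big(\omega(e_1+ae_2)-\omega(e_1-ae_2)\big)=\sigma(a)e_2 .
\end{equation}
Fix $\tau:=10^{-2}$ for the rest of this section.

\begin{lemma}\label{lem:planar}
From a network with $N$ gates one can compute in polynomial time an integer $n=O(N)$, a rational $\theta\in(0,10^{-6}]$, and coefficients $c_{gj}$ for $4\le g\le n$ and $j\le\min\{g-1,n-2\}$ with the following properties. We have $(c_{41},c_{42},c_{43})=(1,\theta\epsilon,0)$, and all other coefficients are nonnegative rational constants. For $\epsilon\in[0,1]$, the vectors
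\begin{gather*}
\bar u_1:=e_1,\qquad \bar u_2:=e_2,\qquad \bar u_3:=-\tfrac15(3e_1+4e_2),\\
h_g:=\sum_jc_{gj}\bar u_j\quad(4\le g\le n),\qquad \bar u_g:=-\omega(h_g)\quad(4\le g\le n-2)
\end{gather*}
satisfy $\|h_g\|\ge\frac12$ and
\[
\|h_{n-1}+e_1+\tau s(\epsilon)e_2\|\le10^{-6},\qquad \|h_{n}+e_1-\tau s(\epsilon)e_2\|\le10^{-6}.
\]
\end{lemma}
\begin{proof}
The choice $h_g=\bar u_j$ appends $-\bar u_j$ to the list. After $\bar u_4$ we append the negatives of the first four vectors, and later that of each new vector. Then every rational combination of earlier vectors can be written with nonnegative coefficients.

Let $\Lambda\ge1$ be an integer bounding all sums $\sum_i|\alpha_{ji}|$, and put $\theta:=10^{-6}(2\Lambda)^{-N}$. The combination $z_0:=-(\bar u_4+e_1)/\theta$ satisfies
$\|z_0-\epsilon e_2\|=(\sqrt{1+\theta^2\epsilon^2}-1)/\theta\le\theta$.
For $j=1,\ldots,N$, put $\hat a_j:=\alpha_je_2+\sum_{i<j}\alpha_{ji}z_i$, append the two vectors with $h=e_1\pm\hat a_j$, and set
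\[
z_j:=\tfrac12\big(\omega(e_1+\hat a_j)-\omega(e_1-\hat a_j)\big).
\]
By~\eqref{eq:lip},~\eqref{eq:sigma}, and induction,
\[
\|z_j-s_je_2\|\le2\|\hat a_j-a_je_2\|\le(2\Lambda)^j\theta\le10^{-6}.
\]
In particular $\|e_1\pm\hat a_j\|\ge\frac12$. Finish with $h_{n-1}:=-e_1-\tau z_N$ and $h_n:=-e_1+\tau z_N$.
\end{proof}

\subsection{Realization on the elliptope}
Put $c_{n,n-1}:=1$, and let $K\ge1$ be an integer bounding all sums $\sum_jc_{gj}$ for $\epsilon\in[0,1]$. Define
\[
\rho:=10^{-6}(8K)^{-n},\qquad \delta:=\frac{\rho}{nK},\qquad w_g:=\delta^{2(g-3)}\quad(3\le g\le n-1),\qquad w_n:=w_{n-1}.
\]
Let $M=C+\epsilon\bar C$ be the symmetric matrix with zero diagonal and
\[
M_{12}=12,\qquad M_{13}=15,\qquad M_{23}=20,\qquad M_{gj}=w_gc_{gj}\quad(g\ge4,\ j<g).
\]
Only the weight of the edge $\{2,4\}$ depends on $\epsilon$. The weights decrease so fast that each vector responds to its predecessors and barely disturbs them.

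In the next two lemmas $\epsilon\in[0,1]$, the triple $(X,y,S)$ is \emph{any} optimal solution, and $X$ is the Gram matrix of unit vectors $u_1,\ldots,u_n\in\mathbb R^n$. Since $S=M-\Diag(y)\succeq0$ and $SX=0$,
\begin{equation}\label{eq:rows}
S_{gg}u_g=-\sum_{j\ne g}M_{gj}u_j,\qquad S_{gg}\ge0,\qquad g=1,\ldots,n .
\end{equation}

\begin{lemma}\label{lem:follow}
The vectors $u_1,u_2$ span a plane with an orthonormal basis $e_1,e_2$ for which $\|u_g-\bar u_g\|\le10^{-6}/K$ for all $g\le n-2$. Moreover, $S_{gg}\ge w_g/4$ for $3\le g\le n-2$.
\end{lemma}
\begin{proof}
The triangle on $\{1,2,3\}$ contributes $\|3u_1+4u_2+5u_3\|^2-50$ to $\ip MX$. The other edges contribute at most $2nK\delta^2$ in modulus, at any feasible point. Comparison with a configuration in which $3u_1+4u_2+5u_3=0$ gives
\[
\|3u_1+4u_2+5u_3\|\le2\delta\sqrt{nK}\le\rho .
\]
Since $\|3u_1+4u_2\|^2=25+24\ip{u_1}{u_2}$, it follows that $|\ip{u_1}{u_2}|\le\rho/2$. Obtain $e_1=u_1$ and $e_2$ by Gram--Schmidt, and put $d_g:=\|u_g-\bar u_g\|$. Then $d_1,d_2,d_3\le\rho$, and~\eqref{eq:rows} gives $S_{33}\ge25-21\rho$.

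We show $d_g\le(8K)^g\rho$ by induction. For $4\le g\le n-2$, let $\tilde h_g:=w_g^{-1}\sum_{j\ne g}M_{gj}u_j$. The terms with $j>g$ have total norm at most $nK\delta^2\le\rho$. Hence
\[
\|\tilde h_g-h_g\|\le K\max_{j<g}d_j+\rho\le\tfrac14(8K)^g\rho\le\tfrac14 .
\]
By~\eqref{eq:rows}, $S_{gg}=w_g\|\tilde h_g\|\ge w_g/4$ and $u_g=-\omega(\tilde h_g)$. Now~\eqref{eq:lip} yields $d_g\le(8K)^g\rho\le10^{-6}/K$.
\end{proof}

The last two vectors behave as in Example~\ref{ex:flip}. Their orientation is recorded by the linear function $\ell(X):=X_{n-1,2}-X_{n,2}$.

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item[(a)] If $\rank X=2$, then $|\ell(X)|\ge1$.
\item[(b)] If $|s(\epsilon)|\ge\frac12$, then $\epsilon$ is regular, $\rank X=2$, and $\ell(X)$ has the sign of $s(\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p:=u_{n-1}$, $q:=u_n$, $s:=s(\epsilon)$, and $\xi:=10^{-5}$. By Lemmas~\ref{lem:planar} and~\ref{lem:follow}, the vectors
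\[
f_p:=-\sum_{j\le n-2}c_{n-1,j}u_j,\qquad f_q:=-\sum_{j\le n-2}c_{nj}u_j
\]
are within $\xi$ of $e_1+\tau se_2$ and $e_1-\tau se_2$, respectively. By optimality, $(p,q)$ minimizes $\ip pq-\ip p{f_p}-\ip q{f_q}$ over pairs of unit vectors. This function differs by at most $2\xi$ from~\eqref{eq:flip} with $t=\tau s$. Comparing with the pairs whose sum is $e_1$ and whose difference is $\pm\sqrt3e_2$, we obtain
\begin{equation}\label{eq:compare}
\tfrac12\|p+q-e_1\|^2-\tau s\ip{p-q}{e_2}\le-\sqrt3\,\tau|s|+4\xi .
\end{equation}
As $\|p-q\|\le2$ and $|s|\le1$, this gives $\|p+q-e_1\|^2\le2(2-\sqrt3)\tau+8\xi$, so
\begin{equation}\label{eq:sum}
\|p+q-e_1\|\le0.1 .
\end{equation}
Note also that $\ell(X)=\ip{p-q}{u_2}$ is within $\xi$ of $\ip{p-q}{e_2}$.

(a) All vectors lie in the plane of $e_1,e_2$. Since $p-q$ is orthogonal to $p+q$, inequality~\eqref{eq:sum} gives $|\ip{p-q}{e_1}|\le0.2$. It also gives $\|p-q\|^2=4-\|p+q\|^2\ge2.79$. Thus $|\ip{p-q}{e_2}|\ge1.6$.

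(b) From~\eqref{eq:compare} we get $s\ip{p-q}{e_2}\ge1.7|s|$, which determines the sign of $\ell(X)$. Write the last $2\times2$ principal block of $S$ as
\[
w_n\begin{pmatrix}1+\lambda_p&1\\1&1+\lambda_q\end{pmatrix}.
\]
Subtracting the last two equations of~\eqref{eq:rows} yields $\lambda_pp-\lambda_qq=f_p-f_q$, a vector within $2\xi$ of $2\tau se_2$. Its inner products with $p-q$ and $p+q$ give
\begin{align*}
\tfrac12(\lambda_p+\lambda_q)\|p-q\|^2&\ge3.4\tau|s|-4\xi\ge3\tau|s|,\\
\tfrac12|\lambda_p-\lambda_q|\,\|p+q\|^2&\le0.2\tau|s|+4\xi\le0.21\tau|s| .
\end{align*}
Hence $\lambda_p+\lambda_q\ge1.5\tau|s|$ and $|\lambda_p-\lambda_q|\le0.6\tau|s|$, so $\lambda_p,\lambda_q\ge\tau/5$.

Consider the matrix $\big(S_{ij}/\sqrt{w_iw_j}\big)_{i,j\ge3}$. By the above and Lemma~\ref{lem:follow}, its diagonal together with its last $2\times2$ block forms a matrix $\succeq(\tau/5)I$. Each remaining entry has modulus at most $K\delta$, so these entries form a matrix of spectral norm at most $\rho<\tau/5$. Therefore $\rank S\ge n-2$. Since $u_1,u_2$ are independent and $SX=0$, we conclude that $\rank X=2$ and $\rank S=n-2$.

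This applies to every optimal $X$, so all of them have column space $\ker S$. If there were two, the line through them would leave the compact optimal set at a matrix of smaller rank. Thus $X$ is unique, and~\eqref{eq:rows} determines $S$ and $y$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Given $\Psi$ and $\kappa\ge1$ in unary, one can construct in polynomial time an instance of~\eqref{eq:maxcut} with $n=O(\nu+r)$, where $C$ is the adjacency matrix of a graph with nonnegative rational weights and $\bar C$ is the adjacency matrix of a single edge, such that:
\begin{enumerate}
\item[(a)] the point $0$ is regular, $\dim\cB(0)=2$, and $0$ lies in a nonlinearity interval $(\alpha,\beta)$;
\item[(b)] if $\Psi$ is unsatisfiable, then every point of $[0,1]$ is regular and $\beta>1$;
\item[(c)] if $\Psi$ is satisfiable, then $\beta<2^{-\kappa}$.
\end{enumerate}
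Consequently, \textsc{Ranging} is NP-hard on these instances. For every fixed $\gamma<1$, so is approximating $\beta$ within a factor $2^{L^\gamma}$.
\end{theorem}
\begin{proof}
Apply the construction to the network of Lemma~\ref{lem:network}. Dividing the objective by $w_4\theta$ puts $\bar C$ in the stated form and does not affect the optimal partition.

Lemma~\ref{lem:pair}(b) shows that $0$ is regular with $\dim\cB(0)=2$. Suppose that one matrix $X$ were optimal for two parameters in $[0,1]$. Subtracting the two equations~\eqref{eq:rows} for $g=4$ would show that $u_2$ is parallel to $u_4$. This is impossible, since $u_2$ is close to $e_2$ and $u_4$ is close to $-e_1$. Hence $0$ is not in an invariancy interval, which proves~(a). Part~(b) follows from Lemmas~\ref{lem:network} and~\ref{lem:pair}(b).

For~(c), take $\epsilon_1$ from Lemma~\ref{lem:network} and suppose that $\beta>\epsilon_1$. Then every optimal $X$ for every $\epsilon\in[0,\epsilon_1]$ has rank two. Let $J_\pm$ be the set of $\epsilon\in[0,\epsilon_1]$ having an optimal $X$ with $\pm\ell(X)\ge1$. These two sets are closed, because the elliptope is compact. They cover $[0,\epsilon_1]$ by Lemma~\ref{lem:pair}(a). They are disjoint, because each optimal set is convex and $\ell$ does not vanish on it. But $0\in J_+$ and $\epsilon_1\in J_-$ by Lemma~\ref{lem:pair}(b), contradicting connectedness.

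Finally, $N$ and $n$ do not depend on $\kappa$, and the logarithms of $\Lambda$, $1/\theta$, $K$, and $1/\delta$ grow at most linearly in $\kappa$. So $L\le\kappa(\nu+r)^{O(1)}$. Taking for $\kappa$ a large enough power of $\nu+r$ gives $\kappa\ge2L^\gamma$, and then an approximation within $2^{L^\gamma}$ separates (b) from (c).
\end{proof}

\begin{remark}
Since $n=O(\nu+r)$, ETH rules out time $2^{o(n)}L^{O(1)}$ for~\eqref{eq:maxcut}. Theorem~\ref{thm:alg} below gives time $n^{O(n)}L^{O(1)}$.
\end{remark}

\section{Lower bounds in terms of the dimensions}\label{sec:lower}
With general constraints, the optimal solution can perform a computation exactly. This leads to sharper bounds.

\subsection{Problems with a prescribed trajectory}
We write the dual problem as
\begin{equation}\label{eq:lmi}
\min\{c^Ty\mid S(y,\epsilon)\succeq0\},\qquad S(y,\epsilon)=\begin{pmatrix}D&U&0\\U^T&Y&0\\0&0&f\end{pmatrix},
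\end{equation}
where the matrices $D,U,Y$ and the scalar $f$ are affine in $(y,\epsilon)$. This is $(\mathrm D_\epsilon)$ with $b=-c$ and $A^i=-\partial S/\partial y_i$. Wherever $D\succ0$, put
\[
\Phi:=Y-U^TD^{-1}U,\qquad V:=(-D^{-1}U;\,I;\,0).
\]
Direct calculation gives
\begin{equation}\label{eq:schur}
SV=(0;\Phi;0),\qquad V^T\frac{\partial S}{\partial y_i}V=\frac{\partial\Phi}{\partial y_i}.
\end{equation}
A bar over $D,U,V$, or $f$ denotes evaluation along a curve $y=\bar y(\epsilon)$.

\begin{lemma}\label{lem:prescribed}
Let the vector $\bar y(\epsilon)$ and the symmetric matrix $W(\epsilon)$ be rational functions without poles in $[0,1]$ such that
\begin{equation}\label{eq:stationary}
\Phi(\bar y,\epsilon)=0,\qquad \Big\langle W,\frac{\partial\Phi}{\partial y_i}(\bar y,\epsilon)\Big\rangle=c_i,\quad i=1,\ldots,m .
\end{equation}
Suppose that $\bar V$ is not constant, $W(0)\succ0$, and $\bar f(0)>0$. Suppose also that, for each $\epsilon\in[0,1]$, we have $\bar D\succ0$, problem~\eqref{eq:lmi} is strictly feasible, and $\bar y$ is the only solution of $S(y,\epsilon)\bar V=0$.

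Then Assumptions~\ref{ass1} and~\ref{ass2} hold, $[0,1]\subset\interior(\cE)$, and $0$ lies in a nonlinearity interval. Moreover:
\begin{enumerate}
\item[(a)] if $W\succeq0$ and $\bar f\ge0$ at $\epsilon\in[0,1]$, then $X=\bar VW\bar V^T$ and $\bar y$ are optimal;
\item[(b)] if $W\succ0$ and $\bar f>0$ at $\epsilon\in[0,1]$, then $\epsilon$ is not a transition point, $\cB(\epsilon)=\cR(\bar V)$, and $\cN(\epsilon)=\cB(\epsilon)^\perp$;
\item[(c)] if $W\succ0$ on $[0,1]$, then $\beta\le1$ if and only if $\bar f$ has a zero in $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case~(a), equations~\eqref{eq:schur} and~\eqref{eq:stationary} show that $X$ and $\bar y$ are feasible and complementary. If in addition $W\succ0$, then every dual optimal $y$ satisfies $S(y,\epsilon)\bar V=0$, so $y=\bar y$.

At $\epsilon=0$, this uniqueness excludes any $d\ne0$ with $\sum_id_iA^i\preceq0$ and $b^Td\ge0$. Thus the $A^i$ are independent, and by the separation theorem the primal problem is strictly feasible. Dual strict feasibility gives $[0,1]\subset\interior(\cE)$.

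In case~(b), the conditions $\bar D\succ0$, $W\succ0$, $\bar f>0$ persist near $\epsilon$. There the solution in~(a) is optimal and strictly complementary, which proves~(b). The subspace $\cR(\bar V)$ determines $\bar V$, and a nonconstant rational function is constant on no interval. Hence $0$ lies in a nonlinearity interval.

For~(c), if $\bar f$ has no zero in $[0,1]$, then $\beta>1$ by~(b). At a zero of $\bar f$, the unique dual optimal $S$ has rank one less than at $0$, so $\beta\le1$.
\end{proof}

A \emph{program} is a recursion $y_g=F_g(\epsilon,y_1,\ldots,y_{g-1})$, $g=1,\ldots,N$, together with an affine output $f(y,\epsilon)$. Its solution is $\bar y(\epsilon)$. A \emph{product gate} has the form $F_g=a_ga'_g$ with $a_g,a'_g$ affine. The next lemma adapts the encoding of assignments by roots of unity due to Plaisted~\cite{Pl84}, in the real form used by Perrucci and Sabia~\cite{PS07}.

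\begin{lemma}\label{lem:curve}
One can construct in time $\nu^{O(1)}$ a program with $O(\nu\log^2\nu)$ product gates, and affine expressions $x_1,\ldots,x_\nu$ in its variables, such that the curve $\bar x(\epsilon)$, $\epsilon\in[0,1]$, stays in $[0,1]^\nu$, starts at $(1,\ldots,1)$, and visits every vertex of the cube. All values computed on $[0,1]$ have modulus at most $2^{\nu^{O(1)}}$.
\end{lemma}
\begin{proof}
Let $p_1,\ldots,p_\nu$ be the first odd primes and $P$ their product, so $\log P=O(\nu\log\nu)$. Write $1-2\epsilon=\cos\vartheta$ with $\vartheta\in[0,\pi]$. With $\Delta_d(\varphi):=1+2\sum_{l=1}^d\cos l\varphi$, put
\[
\bar x_i:=\Big(\frac1{p_i}\Delta_{(p_i-1)/2}(\vartheta P/p_i)\Big)^2\in[0,1].
\]
At $\vartheta=2\pi j/P$ this equals $1$ if $p_i$ divides $j$, and $0$ otherwise. The value $j=0$ and the proper divisors $j$ of $P$ give all vertices.

Both $\cos d\varphi$ and $\Delta_d(\varphi)$ satisfy $t_{d+1}=2\cos\varphi\,t_d-t_{d-1}$. So they are obtained from $\cos\varphi$ with $O(\log(d+1))$ products, by repeated squaring of a $2\times2$ matrix whose $d$th power has entries of modulus at most $d+1$. Arrange the primes as the leaves of a balanced binary tree. At a node whose leaves have product $P'$, compute $\cos(\vartheta P/P')$ from the value at its parent. Each of the $O(\log\nu)$ levels costs $O(\log P)$ products, and so does computing all $\bar x_i$ from the leaves.
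\end{proof}

\subsection{The order of the matrices}
A matrix of order $n$ can hold $n^{2-o(1)}$ gates that do not interfere. For this we use the construction of Ruzsa and Szemer\'edi~\cite{RS78}. Its use for extracting independent products from a matrix product is well known in algebraic complexity, see~\cite{AB23}. Here the products also feed into one another.

\begin{theorem}\label{thm:order}
Unless ETH fails, there is no $\gamma>0$ for which \textsc{Ranging} can be solved in time $2^{n^{2-\gamma}}L^{O(1)}$. This holds even for instances in which $0$ is regular.
\end{theorem}
\begin{proof}
Extend the program of Lemma~\ref{lem:curve} by two products per clause, so that its output is
\[
f=\sum_{\text{clauses}}\ \prod_{\text{literals }l\text{ of the clause}}(1-l)\ -\ \tfrac12 ,
\]
where a literal is $x_i$ or $1-x_i$. This function is multilinear in $x$, so its minimum over the cube is attained at a vertex. Hence $\bar f(0)>0$, and $\bar f$ has a zero in $[0,1]$ exactly when $\Psi$ is satisfiable. There are $N=O(r+\nu\log^2\nu)$ gates $y_g=a_ga'_g$. Let $\Lambda\ge1$ be an integer of polynomial length that bounds the moduli of the coefficients of all $a_g,a'_g$ and of their values on the trajectory.

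Behrend's construction~\cite{Be46} gives, in time $R^{O(1)}$, a set $\Gamma\subseteq\{1,\ldots,R\}$ of size $R^{1-o(1)}$ without nontrivial three-term arithmetic progressions. Choose $R=N^{1/2+o(1)}$ with $R|\Gamma|\ge N$, and assign distinct pairs $(i_g,t_g)\in\{1,\ldots,R\}\times\Gamma$ to the gates. Put
\[
j_g:=R+i_g+2t_g,\qquad k:=4R,\qquad \delta:=1/(4k\Lambda).
\]
Let $U$ be the $2R\times k$ matrix with
\[
U_{i_g+t_g,\,i_g}=\delta^ga_g,\qquad U_{i_g+t_g,\,j_g}=\delta^ga'_g,
\]
and zeros elsewhere. These $2N$ positions are distinct, and so are the pairs $(i_g,j_g)$. Suppose a row has an entry of gate $h$ in column $i_g$ and an entry of gate $h'$ in column $j_g$. Then $t_h+t_{h'}=2t_g$, which forces $h=h'=g$. Therefore
\begin{equation}\label{eq:exact}
(U^TU)_{i_gj_g}=\delta^{2g}a_ga'_g .
\end{equation}

In~\eqref{eq:lmi}, take $D=I$ and $Y_{i_gj_g}=Y_{j_gi_g}=\delta^{2g}y_g$. Let all other entries of the symmetric $k\times k$ matrix $Y$ be new variables, and minimize $\trace Y$. By~\eqref{eq:exact}, the solution of the program extends uniquely to a solution $\bar y$ of $\Phi=0$. The equation $S(y,\epsilon)\bar V=0$ gives $U=\bar U$ and $Y=\bar U^T\bar U$, hence $y=\bar y$. For strict feasibility, choose the gate variables so that $f>0$, and then make the diagonal of $Y$ large.

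For the new variables,~\eqref{eq:stationary} says that $W$ has unit diagonal and that its off-diagonal entries vanish, except for $W_g:=W_{i_gj_g}=W_{j_gi_g}$. For the gate variables, by~\eqref{eq:exact}, it reads
\[
2W_g=\sum_{h>g}\delta^{2(h-g)}\Big(\frac{\partial(a_h^2+a_h'^2)}{\partial y_g}+2W_h\frac{\partial(a_ha'_h)}{\partial y_g}\Big).
\]
This determines $W_N,\ldots,W_1$ as polynomials in $\epsilon$. If $|W_h|\le1$ for $h>g$, then each bracket has modulus at most $8\Lambda^2$, and $|W_g|\le8\Lambda^2\delta^2=1/(2k^2)$. By induction, $W$ is strictly diagonally dominant on $[0,1]$.

By Lemma~\ref{lem:prescribed}(c), $\beta\le1$ exactly when $\Psi$ is satisfiable. At $\epsilon=0$, any optimal $X$ has the form $\bar VW'\bar V^T$ with $W'$ satisfying~\eqref{eq:stationary}. So $W'=W$, and $0$ is regular. The instance has polynomial length and order $n=6R+1\le(\nu+r)^{1/2+o(1)}$. An algorithm with the stated running time would decide $\Psi$ in time $2^{o(\nu+r)}$.
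\end{proof}

\subsection{The number of constraints}\label{sec:blocks}
To keep $m$ small we use one variable per gate and allow gates of high degree. Consider a program with gates
\begin{equation}\label{eq:gate}
F_g=u_g^TD_g^{-1}u_g,
\end{equation}
where the vector $u_g$ and the symmetric matrix $D_g$ are affine in $(\epsilon,y_1,\ldots,y_{g-1})$, and $\bar D_g\succ0$ on $[0,1]$. Assume that $f$ has a positive coefficient at $y_N$ or is a positive constant. In~\eqref{eq:lmi}, let $D$ and $U$ be block diagonal with blocks $D_g$ and $u_g$, and let $Y=\Diag(y)$. Thus $m=N$.

The equation $S(y,\epsilon)\bar V=0$ gives $y_g=u_g^T\bar D_g^{-1}\bar u_g$, so $y=\bar y$ by induction. A strictly feasible point is obtained by setting $y_g=F_g+t$ recursively with a small $t>0$, and then increasing $y_N$. Equations~\eqref{eq:stationary} involve only the diagonal of $W$, which they determine through
\begin{equation}\label{eq:multipliers}
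W_{gg}=c_g+\sum_{h>g}W_{hh}\frac{\partial F_h}{\partial y_g}.
\end{equation}
We take $W$ diagonal. If $\Lambda\ge1$ bounds the moduli of these derivatives on the trajectory and $c_g=(8\Lambda)^{-g}$, then backward induction gives $c_g/2\le W_{gg}\le2c_g$. So Lemma~\ref{lem:prescribed}(c) applies whenever $\bar f(0)>0$ and $\bar V$ is not constant.

\begin{theorem}\label{thm:constraints}
Unless ETH fails, there is $c_1>0$ such that \textsc{Ranging} cannot be solved in time $\phi(m)L^{c_1m}$ for any function $\phi$. In particular, it cannot be solved in time $n^{o(m)}L^{O(1)}$.
\end{theorem}
\begin{proof}
We pass through the $k$-SUM problem, as is customary for bounds of this form~\cite{PW10}. The standard reduction~\cite[Section 34.5.5]{CLRS} turns $\Psi$ into a Subset Sum instance with $\ell=O(\nu+r)$ positive integers and a target $T$, each of $O(\ell)$ bits. Fix $k$, split the integers into $k$ nearly equal groups, and list the subset sums of each group. With repetitions, each list has $q:=2^{\lceil\ell/k\rceil}$ entries in $[0,B]$, where $B=2^{O(\ell)}$. The question is whether one entry from each list can be chosen with sum $T$.

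Divide $[0,1]$ into $q$ equal cells, and put $\zeta:=1/(8q)$. Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest cell center. The \emph{core} of a cell is its part with $\operatorname{dist}(x)\le\zeta$. Let $\psi_i$ be the step function whose value on the $j$th cell is the $j$th entry of list $i$. Let $\chi$ be the indicator of $\operatorname{dist}(x)>2\zeta$.

If a function with values in $[0,B]$ is constant on $(x-\zeta,x+\zeta)\cap[0,1]$, then by Hoeffding's inequality its Bernstein polynomial of degree $d$ has error at most $2Be^{-2d\zeta^2}$ at $x$. Choose $d=O(q^2(\ell+\log k))$, with $d\ge13q$, so that this is at most $1/(20k)$. Define the polynomial $G$ of degree $13q$ by
\[
G\big((1-\cos\vartheta)/2\big)=(1-\cos13q\vartheta)/2 .
\]
A core corresponds to a $\vartheta$-interval of length at least $1/(2q)$, so $G$ maps it onto $[0,1]$.

Divide $G$ and the Bernstein polynomials of $\psi_i$ and $\chi$ by
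\[
\prod_{j=1}^d(1+j\eta x),\qquad \eta:=\frac1{40kBqd^2},
\]
and call the results $\tilde G,\tilde\psi_i,\tilde\chi$. On $[0,1]$ the product lies between $1$ and $1+1/(20kBq)$. Hence:
\begin{itemize}
\item $\tilde G$ maps $[0,1]$ into itself, and the image of each core contains all cores;
\item $|\tilde\psi_i(x)-\psi_i(x)|\le1/(10k)$ if $\operatorname{dist}(x)\le3\zeta$;
\item $\tilde\chi\ge0$ on $[0,1]$, $\tilde\chi\le1/(10k)$ on the cores, and $\tilde\chi(x)\ge0.9$ if $\operatorname{dist}(x)\ge3\zeta$.
\end{itemize}
Put $x_1:=\epsilon$, $x_{i+1}:=\tilde G(x_i)$, and
\[
f:=\Big(\sum_{i=1}^k\tilde\psi_i(x_i)-T\Big)^2+\sum_{i=1}^k\tilde\chi(x_i)-\tfrac12 .
\]
If some $\operatorname{dist}(x_i)\ge3\zeta$, as happens at $\epsilon=0$, then $f\ge0.4$. Otherwise $\sum_i\tilde\psi_i(x_i)$ is within $0.1$ of a sum of list entries, so $f\ge0.31$ if no such sum equals $T$. If some choice of entries has sum $T$, then taking preimages backwards gives an $\epsilon$ for which each $x_i$ is in the core of the chosen cell. There $f\le0.01+0.1-0.5<0$. Thus $f$ has a zero in $[0,1]$ exactly when $\Psi$ is satisfiable.

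Each of the $3k-1$ rational functions evaluated above has a partial fraction expansion
\[
\lambda_0+\sum_{j=1}^d\frac{\lambda_j}{1+j\eta x}
=\lambda_0+\sum_{j=1}^d\frac{((\lambda_j+1)/2)^2}{1+j\eta x}-\sum_{j=1}^d\frac{((\lambda_j-1)/2)^2}{1+j\eta x}.
\]
It is therefore an affine expression in two gates of the form~\eqref{eq:gate}, with $D_g=\Diag(1+j\eta x)_{j\le d}$. The square in $f$ is the last gate. We obtain an equivalent instance of \textsc{Ranging} with $m=6k-1$. Since $\bar D_g\succeq I$, the bound $\Lambda$ has length $(kq\ell)^{O(1)}$, as do all coefficients. So the instance is built in time $(kq\ell)^{O(1)}$, with an absolute exponent.

For fixed $k$, an algorithm as in the statement would decide $\Psi$ in time $2^{O((c_1+1/k)\ell)}$ times a polynomial in $\ell$. This contradicts ETH when $c_1$ is small and $k$ is large. The last claim follows in the same way, since $n\le L$.
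\end{proof}

\subsection{On the existence of an auxiliary problem}
If $0$ lies in an invariancy interval and the columns of $Q$ form a basis of $\cN(0)$, then by~\cite[Lemma 4.1]{GS99} the right endpoint is
\[
\sup\Big\{\epsilon\mid\sum_iy_iA^i+QZQ^T=C+\epsilon\bar C,\ Z\succ0\Big\}.
\]
Once $\pi(0)$ is known, this problem does not involve $b$. For a nonlinearity interval we allow more. The auxiliary constraints may depend arbitrarily on $A^i,C,\bar C$, and $\pi(0)$, and affinely on $b$.

We use the theorem of Lee, Raghavendra, and Steurer~\cite[Theorem 1.1]{LRS15}: if the correlation polytope $\operatorname{conv}\{xx^T\mid x\in\{0,1\}^\nu\}$ is a linear image of an affine section of the positive semidefinite cone of order $k$, then $k\ge2^{\Omega(\nu^{2/13})}$.

\begin{theorem}\label{thm:aux}
For infinitely many $n$ there are data $A^i,C,\bar C$ of order $n$ and a convex set $\Theta$ of right hand sides with the following properties. For all $b\in\Theta$, both assumptions hold, the partition $\pi(0)$ is the same, and $0$ lies in a nonlinearity interval with right endpoint $\beta(b)$. If a symmetric matrix $\mathcal M(b,\epsilon,w)$, affine in all its arguments, satisfies
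\[
\beta(b)=\sup\{\epsilon\mid\mathcal M(b,\epsilon,w)\succeq0\text{ for some }w\}\qquad\text{for all }b\in\Theta,
\]
then $\mathcal M$ has order $2^{\Omega(n^{1/13})}$.
\end{theorem}
\begin{proof}
Extend the program of Lemma~\ref{lem:curve} to compute the vector $z=(z_0,\ldots,z_d)$ of the monomials $1$, $x_i$, and $x_ix_j$ with $i<j$. Write every product as a difference of two squares. We obtain $N=O(\nu^2)$ gates of the form~\eqref{eq:gate} with $D_g=1$. By multilinearity, the convex hull $\mathcal Z$ of the curve $\bar z([0,1])$ is a copy of the correlation polytope in the hyperplane $z_0=1$.

Append a gate $t=0^2$ and gates $y_l^\pm=(t\pm z_l)^2$ for $l=0,\ldots,d$. Use the construction of Section~\ref{sec:blocks} with $f=1$, so that $n=O(\nu^2)$. For $a\in[-1,1]^{d+1}$ take the objective
\[
\sum_{g\le N}\delta^gy_g+\delta^{N+1}\sum_l\big((2+a_l)y_l^++(2-a_l)y_l^-\big).
\]
This defines an affine map $a\mapsto b(a)$. By~\eqref{eq:multipliers}, the diagonal entries of $W$ are $\delta^{N+1}(2\pm a_l)$ for $y_l^\pm$, $\delta^g(1+O(\delta))$ for $y_g$, and
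\[
4\delta^{N+1}a^T\bar z(\epsilon)\quad\text{for }t .
\]
Fix $\delta>0$ so small that all entries but the last are positive for all $a$ and all $\epsilon\in[0,1]$. Let $\Theta:=\{b(a)\mid a\in[-1,1]^{d+1},\ a^T\bar z(0)>0\}$. Since $\bar V$ does not depend on $a$, Lemma~\ref{lem:prescribed} gives the first assertions.

If $a^T\bar z>0$ on $[0,1]$, then $\beta>1$. Otherwise let $\epsilon^*\le1$ be its first zero. There $\bar y$ is still optimal, so every optimal $X$ equals $\bar VW'\bar V^T$ for some $W'\succeq0$ with the same diagonal as $W$. This diagonal contains a zero. Hence $\dim\cB(\epsilon^*)<\dim\cB(0)$, and $\beta=\epsilon^*$.

Now let $\mathcal M$ have order $k$, and consider the convex set
\[
\mathcal K:=\big\{a\in[-1,1]^{d+1}\mid a^T\bar z(0)\ge0,\ \mathcal M(b(a),\epsilon,w)\succeq0\text{ for some }\epsilon\ge1\text{ and }w\big\}.
\]
It contains every $a$ in the box that is positive on $\mathcal Z$. Its members with $a^T\bar z(0)>0$ have $\beta\ge1$, so they are nonnegative on $\mathcal Z$. By convexity these members are dense in $\mathcal K$. Therefore the dual cone of $\mathcal K$ is the cone generated by $\mathcal Z$.

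The set $\mathcal K$ is the projection of the solution set of a linear matrix inequality of order $k+O(d)$. After restriction to the affine hull of that solution set and to its minimal face, the inequality is strictly feasible. Semidefinite duality then describes the dual cone of $\mathcal K$ by one positive semidefinite multiplier of order at most $k+O(d)$, one scalar inequality, and linear equations. Setting $z_0=1$ gives a lift of $\mathcal Z$ of order $k+O(\nu^2)$. By~\cite{LRS15}, $k\ge2^{\Omega(\nu^{2/13})}=2^{\Omega(n^{1/13})}$.
\end{proof}

\section{Identification of the transition points}\label{sec:alg}
We turn to upper bounds, which need only Assumptions~\ref{ass1} and~\ref{ass2}. Let $n\ge2$ and $m\ge1$. We use the following case of quantifier elimination.

\begin{theorem}[Theorem 14.16 in~\cite{BPR06}]\label{thm:qe}
Consider a formula over the reals with one free variable and two quantifier blocks of sizes at most $k_1,k_2\ge1$. Suppose it involves $s$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $\ell$ bits. An equivalent quantifier-free formula can be computed in time $(sd)^{O(k_1k_2)}\ell^{O(1)}$.
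\end{theorem}

\subsection{Computation of all transition points}
The primal problem has about $n^2/2$ variables however small $m$ is. To obtain an exponent linear in $m$, we read both dimensions off the dual central path.

\begin{theorem}\label{thm:alg}
In time $\min\{2^{O(n^2)},n^{O(m)}\}\,L^{O(1)}$ one can compute all transition points as real algebraic numbers, the dimensions of $\cB(\epsilon)$ and $\cN(\epsilon)$ at and between them, and the kind of each interval between them.
\end{theorem}
\begin{proof}
We first find quantifier-free descriptions of $\interior(\cE)$, which is the set where $(\mathrm D_\epsilon)$ is strictly feasible, and of its subsets where $\dim\cB(\epsilon)\ge k$ or $\dim\cN(\epsilon)\ge k$, for $k=1,\ldots,n$. Write $S=S(y,\epsilon):=C+\epsilon\bar C-\sum_iy_iA^i$.

For the first bound, $\dim\cB(\epsilon)\ge k$ holds exactly when there are $y$, $P,Q\in\mathbb R^{n\times n}$, and $G\in\mathbb R^{n\times k}$ with
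\[
\ip{A^i}{PP^T}=b_i\quad(i=1,\ldots,m),\qquad S=QQ^T,\qquad P^TQ=0,\qquad G^TPP^TG=I_k .
\]
For $\cN(\epsilon)$, replace the last equation by $G^TQQ^TG=I_k$. Strict feasibility is expressed by $S=QQ^T$ and $QG=I_n$. Summing squares turns each system into one equation of degree at most $8$ in $O(n^2)$ variables, and Theorem~\ref{thm:qe} applies.

For the second bound, let $E_k(S)$ be the $k$th elementary symmetric function of the eigenvalues of $S$, with $E_0=1$. The polynomials $E_k(S)$ and the entries of the adjugate $\operatorname{adj}S$ can be expanded in $(y,\epsilon)$ by interpolation, in time $n^{O(m)}L^{O(1)}$. We have $S\succ0$ exactly when all $E_k(S)>0$. Since $X^\mu=\mu(S^\mu)^{-1}$, the statement ``$0<\mu\le1$ and $y=y^\mu$'' is the formula
\[
\Xi:\qquad 0<\mu\le1,\qquad S\succ0,\qquad b_i\det S=\mu\ip{A^i}{\operatorname{adj}S}\quad(i=1,\ldots,m).
\]
A positive semidefinite matrix has rank at least $k$ exactly when $E_k$ is positive at it. By Section~\ref{sec:regular}, $\dim\cB(\epsilon)\ge k$ is therefore equivalent to $\inf_{0<\mu\le1}E_k(X^\mu)>0$, that is, to
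\[
\exists t\ \forall(\mu,y):\qquad t>0\ \wedge\ \big(\Xi\Rightarrow\mu^kE_{n-k}(S)\ge t\det S\big).
\]
For $\cN(\epsilon)$, replace the last inequality by $E_k(S)\ge t$. These formulas have blocks of sizes $1$ and $m+1$, and they involve $O(n^2)$ polynomials of degree at most $n+1$. Theorem~\ref{thm:qe} gives time $n^{O(m)}L^{O(1)}$.

In either case, isolate the real roots of the resulting univariate polynomials and evaluate the formulas at and between these roots. This takes time polynomial in the size of the formulas, and it gives all dimensions and all transition points.

To classify an interval $J$ between transition points, take rationals $\epsilon_1<\epsilon_2$ in $J$. If $J$ is an invariancy interval, then $v$ is affine on $[\epsilon_1,\epsilon_2]$. Conversely, if $v$ is affine there, then the primal optimal set is constant on $(\epsilon_1,\epsilon_2)$. So is $\pi$, by~\cite[Proposition 4]{HMTT22}, and $J$ is an invariancy interval. As $v$ is concave, it suffices to compare its values at $\epsilon_1$, $\epsilon_2$, and their midpoint. Each value is obtained as a real algebraic number, within the same bound, by eliminating the quantifier from $\exists y:\ S\succeq0,\ b^Ty=t$. Here $S\succeq0$ is written as $S=QQ^T$ or as $E_k(S)\ge0$ for all $k$.
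\end{proof}

\subsection{Recognition of a transition point}
Our last result shows that the difficulty lies in locating a transition point. Checking a given candidate is no harder than semidefinite feasibility. The proof combines two known devices: repeated squaring by linear matrix inequalities~\cite{PK97,Ra97}, and a matrix form of the scaling argument of Freund, Roundy, and Todd~\cite{FRT85}.

\begin{theorem}\label{thm:local}
With an oracle for the feasibility of rational linear matrix inequalities, one can decide in polynomial time whether a given rational $\bar\epsilon\in\interior(\cE)$ is a transition point.
\end{theorem}
\begin{proof}
After a shift, $\bar\epsilon=0$. The univariate polynomials in the proof of Theorem~\ref{thm:alg} have integer coefficients of $2^{O(n^2)}L^{O(1)}$ bits. By Cauchy's bound we can choose $p=O(n^2+\log L)$, without computing them, such that none has a nonzero root in $[-\delta,\delta]$, where $\delta:=2^{-2^p}$. Then $[-\delta,\delta]\subset\interior(\cE)$, and the dimensions are constant on $[-\delta,0)$ and on $(0,\delta]$. It suffices to compute them at $\epsilon\in\{-\delta,0,\delta\}$.

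Multiplication by $\delta$ has a short description. Consider the constraints
\[
\begin{pmatrix}z_{j+1}&z_j\\z_j&t\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}z'_{j+1}&z'_j\\z'_j&u\end{pmatrix}\succeq0,\qquad j=0,\ldots,p-1,
\]
with $z_0=t/2$, $z_p=u$, $z'_0=2u$, and $z'_p=t$. They imply $t,u\ge0$, $u\ge\delta t$, and $t\ge u/\delta$. Conversely, they are solvable whenever $u=\delta t\ge0$. Writing an arbitrary $t$ as a difference of nonnegative numbers, we express $u=\delta t$ by $O(p)$ such constraints.

Hence, for each of the three values of $\epsilon$, the homogeneous system
\begin{gather*}
\lambda\ge0,\qquad X,S\succeq0,\qquad\ip{A^i}X=\lambda b_i\quad(i=1,\ldots,m),\\
\sum_iy_iA^i+S=\lambda C+\epsilon\lambda\bar C,\qquad\ip CX+\epsilon\ip{\bar C}X=b^Ty
\end{gather*}
has a rational description of polynomial size. Its solutions with $\lambda>0$ are the positive multiples of optimal solutions. If $\lambda=0$, then a strictly feasible $(X^\circ,y^\circ,S^\circ)$ gives $\ip{S^\circ}X+\ip{X^\circ}S=0$, so $X=S=0$.

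We claim that $\dim\cB(\epsilon)\ge k$ exactly when the system stays feasible after adding a symmetric matrix variable $\Pi$ with
\[
0\preceq\Pi\preceq I,\qquad\Pi\preceq X,\qquad\trace\Pi\ge k .
\]
These constraints force $\rank X\ge\rank\Pi\ge k$. Conversely, take for $\Pi$ the orthogonal projector onto $\cB(\epsilon)$, and take a large multiple of a maximally complementary solution. Using $\Pi\preceq S$ in place of $\Pi\preceq X$ gives $\dim\cN(\epsilon)$.
\end{proof}

\section{Concluding remarks and future studies}\label{sec:conclusion}
Ranging of a single cost coefficient is routine in linear optimization. We have shown that for SDO it is NP-hard, even on the elliptope and from a regular point. Under ETH, the exponent of its running time is $n^{2-o(1)}$ in terms of the order of the matrices, and it is linear in the number of constraints. A general purpose solver can therefore be expected to report invariancy intervals, but not nonlinearity intervals, in polynomial time.

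Three questions remain. First, the edge weights in Theorem~\ref{thm:main} have polynomially many bits, and we do not know whether the problem is hard for unweighted graphs. Second, the progression-free sets in Theorem~\ref{thm:order} leave a factor $n^{o(1)}$ between the lower and upper exponents. Third, we do not know whether \textsc{Ranging} lies in NP relative to a semidefinite feasibility oracle. Theorem~\ref{thm:local} does not settle this, because a transition point need not have a short description.

\begin{thebibliography}{99}\small

\bibitem{AM92} {\sc I.~Adler and R.~D.~C. Monteiro}, {\em A geometric view of parametric linear programming}, Algorithmica, 8 (1992), pp.~161--176.

\bibitem{AB23} {\sc J.~Alman and J.~B{\l}asiok}, {\em Matrix multiplication and number on the forehead communication}, 2023. arXiv:2302.11476.

\bibitem{BPR06} {\sc S.~Basu, R.~Pollack, and M.-F. Roy}, {\em Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

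\bibitem{Be46} {\sc F.~A. Behrend}, {\em On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946), pp.~331--332.

\bibitem{BHKM} {\sc A.~Bellon, D.~Henrion, V.~Kungurtsev, and J.~Mare\v{c}ek}, {\em Parametric semidefinite programming: geometry of the trajectory of solutions}, 2021. arXiv:2104.05445.

\bibitem{BJRT96} {\sc A.~Berkelaar, B.~Jansen, K.~Roos, and T.~Terlaky}, {\em Sensitivity analysis in (degenerate) quadratic programming}, Tech. Rep. 96-26, Delft University of Technology, 1996.

\bibitem{Bh26} {\sc A.~Bhardwaj}, {\em The complexity of recognizing SDP exactness for the maximum cut problem}, 2026. arXiv:2609.03508.

\bibitem{CAPT} {\sc D.~Cifuentes, S.~Agarwal, P.~Parrilo, and R.~Thomas}, {\em On the local stability of semidefinite relaxations}, 2017. arXiv:1710.04287.

\bibitem{CLRS} {\sc T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein}, {\em Introduction to Algorithms}, 3rd ed., MIT Press, 2009.

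\bibitem{Kl02} {\sc E.~de~Klerk}, {\em Aspects of Semidefinite Programming}, Kluwer, 2002.

\bibitem{DS19} {\sc Y.~Disser and M.~Skutella}, {\em The simplex algorithm is NP-mighty}, ACM Transactions on Algorithms, 15 (2019), article 5.

\bibitem{FRT85} {\sc R.~M. Freund, R.~Roundy, and M.~J. Todd}, {\em Identifying the set of always-active constraints in a system of linear inequalities by a single linear program}, working paper, MIT Sloan School of Management, 1985.

\bibitem{GJM12} {\sc B.~G\"artner, M.~Jaggi, and C.~Maria}, {\em An exponential lower bound on the complexity of regularization paths}, Journal of Computational Geometry, 3 (2012), pp.~168--195.

\bibitem{GS99} {\sc D.~Goldfarb and K.~Scheinberg}, {\em On parametric semidefinite programming}, Applied Numerical Mathematics, 29 (1999), pp.~361--377.

\bibitem{HMTT22} {\sc J.~D. Hauenstein, A.~Mohammad-Nezhad, T.~Tang, and T.~Terlaky}, {\em On computing the nonlinearity interval in parametric semidefinite optimization}, Mathematics of Operations Research, 47 (2022). arXiv:1908.10499.

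\bibitem{IPZ01} {\sc R.~Impagliazzo, R.~Paturi, and F.~Zane}, {\em Which problems have strongly exponential complexity?}, Journal of Computer and System Sciences, 63 (2001), pp.~512--530.

\bibitem{LRS15} {\sc J.~R. Lee, P.~Raghavendra, and D.~Steurer}, {\em Lower bounds on the size of semidefinite programming relaxations}, in Proceedings of STOC, 2015. arXiv:1411.6317.

\bibitem{MT20} {\sc A.~Mohammad-Nezhad and T.~Terlaky}, {\em Parametric analysis of semidefinite optimization}, Optimization, 69 (2020), pp.~187--216. arXiv:1808.00587.

\bibitem{Mu80} {\sc K.~G. Murty}, {\em Computational complexity of parametric linear programming}, Mathematical Programming, 19 (1980), pp.~213--219.

\bibitem{PW10} {\sc M.~P\u{a}tra\c{s}cu and R.~Williams}, {\em On the possibility of faster SAT algorithms}, in Proceedings of SODA, 2010, pp.~1065--1075.

\bibitem{PS07} {\sc D.~Perrucci and J.~Sabia}, {\em Real roots of univariate polynomials and straight line programs}, Journal of Discrete Algorithms, 5 (2007), pp.~471--478.

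\bibitem{Pl84} {\sc D.~A. Plaisted}, {\em New NP-hard and NP-complete polynomial and integer divisibility problems}, Theoretical Computer Science, 31 (1984), pp.~125--138.

\bibitem{PK97} {\sc L.~Porkolab and L.~Khachiyan}, {\em On the complexity of semidefinite programs}, Journal of Global Optimization, 10 (1997), pp.~351--365.

\bibitem{Ra97} {\sc M.~V. Ramana}, {\em An exact duality theory for semidefinite programming and its complexity implications}, Mathematical Programming, 77 (1997), pp.~129--162.

\bibitem{RS78} {\sc I.~Z. Ruzsa and E.~Szemer\'edi}, {\em Triple systems with no six points carrying three triangles}, in Combinatorics (Keszthely, 1976), vol.~II, North-Holland, 1978, pp.~939--945.

\end{thebibliography}
\end{document}
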